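# SHARP CONTINUITY BOUNDS FOR MAXIMUM LIKELIHOOD ESTIMATION OF CONVEX DENSITIES

Claude

*Autonomous unpublished manuscript*

Eggermont and LaRiccia showed that the maximum likelihood projection onto decreasing densities does not increase the $L^p$, Hellinger, Kullback–Leibler or Pearson distances. We determine how much of this survives for convex densities on $(0,\infty)$. The modulus of continuity of the projection, taken over all pairs of densities, has exact order $\varepsilon^{1/2}$ in $L^1$ and $\varepsilon^{2/3}$ in the Hellinger distance. For the other distances it is infinite. If one of the two densities is already convex, the exact order in $L^1$ is $\varepsilon^{1/2}/\log(1/\varepsilon)$. The upper bounds require no moment, support or smoothness conditions.

*Key words and phrases.* Maximum smoothed likelihood, convex densities, contractions, modulus of continuity, $L^1$ error bounds.

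## 1. Introduction

We ask how far the contractivity theorem of Eggermont and LaRiccia (2000) extends beyond monotone densities. The first case to consider is that of convex densities on the half line. These are the mixtures of triangular densities, just as the decreasing densities are the mixtures of uniform ones.

Let $\Phi$ be a distribution on $(0,\infty)$, for example an empirical distribution or a kernel estimator, and let $\mathscr F$ be a class of probability density functions (pdfs). Consider the problem

$$
\text{minimize}\quad -\int_0^\infty \log f\,d\Phi \qquad \text{subject to}\quad f\in\mathscr F. \tag{1.1}
$$

If $\mathscr F$ consists of the decreasing pdfs and $\Phi$ has density $\varphi$, the solution is $\operatorname{lcm}(\varphi)$, the slope of the least concave majorant of $\Phi$. Eggermont and LaRiccia (2000) proved that

$$
\mathbb J\big(\operatorname{lcm}(\varphi),\operatorname{lcm}(\psi)\big)\le \mathbb J(\varphi,\psi) \tag{1.2}
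$$

when $\mathbb J$ is an $L^p$ distance, $1\le p\le\infty$, or one of

$$
H(\varphi,\psi)=\int(\sqrt\varphi-\sqrt\psi)^2,\qquad
D(\varphi,\psi)=\int\varphi\log\frac\varphi\psi,\qquad
P(\varphi,\psi)=\int\frac{(\varphi-\psi)^2}{\psi}.
$$

Taking $\psi$ to be the true density shows that the constrained estimator inherits the error bounds of the pilot estimator $\varphi$.

Now let $\mathscr F$ be the class $\mathscr C$ of convex pdfs on $(0,\infty)$, and write $\operatorname{cvx}(\Phi)$ or $\operatorname{cvx}(\varphi)$ for the solution. Our main results are the following substitutes for (1.2). If $f=\operatorname{cvx}(\Phi)$ and $g=\operatorname{cvx}(\Psi)$, then

$$
\|f-g\|_1\le 27\,\|\Phi-\Psi\|_1^{1/2},\qquad
\int\frac{|f-g|^3}{(f+g)^2}\le C\,H(\Phi,\Psi), \tag{1.3}
$$

with $C$ an absolute constant. The second inequality bounds $H(f,g)$ by a multiple of $H(\Phi,\Psi)^{2/3}$. We construct examples showing that the exponents $1/2$ and $2/3$ cannot be raised.

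In $L^1$, only a logarithm is gained if $\psi$ is convex. Thus a pilot estimator with $L^1$ error $n^{-2/5}$ yields a convex estimator with error $O(n^{-1/5}/\log n)$, and nothing better follows from the $L^1$ error of the pilot alone. This is a worst case over pilots. We do not claim that kernel estimators of a fixed density attain it.

The difficulty in (1.3) is that the likelihood sees $f$ only on the support of $\Phi$. If the observations sit halfway between the knots, a sawtooth may be added to $f$ at almost no cost in likelihood. We must therefore follow such an oscillation across arbitrarily many knots, without losing a constant factor at each one.

Section 2 discusses related work and Section 3 states the theorems. We prove (1.3) for finitely supported distributions in Sections 4 and 5, and pass to the limit in Section 6. Section 7 treats convex $\psi$. The examples are in Section 8.

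## 2. Comparisons with earlier results

(a) For empirical distributions, Groeneboom, Jongbloed and Wellner (2001) established the existence, uniqueness and pointwise asymptotics of the convex maximum likelihood estimator. Our starting point is their characterization of it, recalled in Section 4.

(b) The closest result is that of Dümbgen, Rufibach and Wellner (2007). They extend the lemma of Marshall (1970) to the convex least squares estimator, with constant 2, and prove a one-sided version for maximum likelihood. These inequalities concern distribution functions, and require one of the two distributions to have a convex density. Section 7 follows their method of working on one knot interval at a time. The proofs of (1.3) cannot be localized in that way.

(c) Patilea (2001) studies maximum likelihood in misspecified convex models, using a Hellinger-type discrepancy weighted by the sampling distribution. Such a discrepancy does not control the estimator off the support of that distribution. Indeed, (1.3) cannot follow from convexity of the model alone: all linear pdfs on $(0,1)$ have the same likelihood for an observation at $1/2$.

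(d) Robustness of maximum likelihood near a convex model, in the Hellinger distance, is known; see Baraud and Birgé (2018). Theorem 3.3(b) and the computation (5.6) are of this standard kind, and we claim no novelty for them.

(e) Barber and Samworth (2021) show that the log-concave projection is locally Hölder continuous, with sharp exponent $1/4$, from the Wasserstein to the Hellinger metric. Like Example 8.1 below, their lower bound moves a small mass outward. We know of no earlier modulus of continuity for the convex projection.

## 3. Assumptions and theorems

Throughout, $\Phi$ and $\Psi$ are arbitrary probability distributions on $(0,\infty)$. Their $L^1$, Hellinger and Pearson distances are computed from densities with respect to a dominating measure. We call a distribution *simple* if it has finite support. Derivatives are right-hand derivatives, and monotonicity is meant in the weak sense. Quotients such as $|f-g|^3/(f+g)^2$ are zero where $f=g=0$.

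The integral in (1.1) may diverge. We therefore call $f\in\mathscr C$ a *solution* for $\Phi$ if $f>0$ $\Phi$-a.e. and

$$
\int\log(g/f)\,d\Phi\le0\qquad\text{for all }g\in\mathscr C. \tag{3.1}
$$

We check in Section 6 that there is exactly one solution, $\operatorname{cvx}(\Phi)$.

**THEOREM 3.1.** *For all $\Phi$ and $\Psi$,*
$$\|\operatorname{cvx}(\Phi)-\operatorname{cvx}(\Psi)\|_1\le27\,\|\Phi-\Psi\|_1^{1/2}.$$

**COROLLARY 3.1.** *Let $1\le j\le n$. Over all pairs of samples of size $n$ that differ in at most $j$ observations, the supremum of the $L^1$ distance between the convex maximum likelihood estimators lies between $\frac23\sqrt{j/n}$ and $39\sqrt{j/n}$.*

**THEOREM 3.2.** *There is an absolute constant $C$ such that the following hold with $f=\operatorname{cvx}(\Phi)$.*

(a) *For all $\Phi$ and $\Psi$, with $g=\operatorname{cvx}(\Psi)$,*
$$\int\frac{|f-g|^3}{(f+g)^2}\le C\,H(\Phi,\Psi).$$

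(b) *For all simple $\Phi$ and all $g\in\mathscr C$,*
$$\int\frac{|f-g|^3}{(f+g)^2}\le C\int\log(f/g)\,d\Phi.$$

If $T$ denotes the left-hand side, Hölder's inequality gives

$$
H(f,g)\le 2^{1/3}T^{2/3},\qquad \|f-g\|_1\le2^{2/3}T^{1/3}. \tag{3.2}
$$

So by (b), a convex pdf whose average log-likelihood is within $\delta$ of the maximum is within $O(\delta^{1/3})$ of the maximum likelihood estimator in $L^1$, uniformly in the sample and its size.

**THEOREM 3.3.** *Let $\varphi$ be a pdf, $f=\operatorname{cvx}(\varphi)$ and $f_o\in\mathscr C$.*

(a) *If $\|\varphi-f_o\|_1\le\varepsilon<1$, then $\|f-f_o\|_1\le24\sqrt\varepsilon/\log(1/\varepsilon)$.*

(b) $H(f,f_o)\le8H(\varphi,f_o)$.

(c) $\|f-f_o\|_\infty\le3\|\varphi-f_o\|_\infty$.

To state the lower bounds, define

$$
\omega(\varepsilon)=\sup\big\{\mathbb J(\operatorname{cvx}(\varphi),\operatorname{cvx}(\psi)):\ \varphi,\psi\text{ pdfs},\ \mathbb J(\varphi,\psi)\le\varepsilon\big\}.
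$$

Let $\omega_o(\varepsilon)$ be the same supremum restricted to $\psi\in\mathscr C$.

**THEOREM 3.4.** *As $\varepsilon\to0$, the moduli have the following exact orders. The entry $\infty$ means that the modulus is infinite for every $\varepsilon>0$.*

| $\mathbb J$ | $\omega(\varepsilon)$ | $\omega_o(\varepsilon)$ |
|---|---|---|
| $L^1$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}/\log(1/\varepsilon)$ |
| $H$ | $\varepsilon^{2/3}$ | $\varepsilon$ |
| $L^\infty$ | $\infty$ | $\varepsilon$ |
| $L^p$ $(1<p<\infty)$, $D$, $P$ | $\infty$ | $\infty$ |

## 4. The $L^1$ bound for simple distributions

We first describe the solutions. Let $K_t(x)=2t^{-2}(t-x)_+$. Every $g\in\mathscr C$ is a mixture of the $K_t$, with mixing distribution $\frac12t^2\,dg'(t)$. The *knots* of $g$ are the origin and the points in the support of $dg'$.

Condition (3.1) is equivalent to

$$
\int (g/f)\,d\Phi\le1\qquad\text{for all }g\in\mathscr C. \tag{4.1}
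$$

One direction uses $\log y\le y-1$. For the other, apply (3.1) to $(1-\delta)f+\delta g$, divide by $\delta$, and let $\delta\downarrow0$.

Put $d\nu=d\Phi/f$ and

$$
A(t)=\tfrac12t^2-\int(t-x)_+\,d\nu(x),\qquad t\in\mathbb R. \tag{4.2}
$$

Then (4.1) says that $A\ge0$. Moreover,

$$
\int A\,dg'=1-\int g\,d\nu,\qquad g\in\mathscr C, \tag{4.3}
$$

and the choice $g=f$ shows that $A$ vanishes at the knots of $f$. Conversely, suppose that $\nu$ is a measure for which $A$ is nonnegative and vanishes at the knots of some $f\in\mathscr C$. Then $f\,d\nu$ is a distribution with solution $f$.

Since $A(t)-t^2/2$ is concave, $0\le A(t+y)\le A(t)+yA'(t)+y^2/2$ for all $y$. Hence

$$
|A'|\le\sqrt{2A}. \tag{4.4}
$$

In particular, if $A(s)=0$ then $A'(s)=0$, and

$$
A(c)=\tfrac12(c-s)^2-\int_{(c\wedge s,\,c\vee s]}|c-x|\,d\nu(x),\qquad c\in\mathbb R. \tag{4.5}
$$

For simple $\Phi$ a solution exists, since the subprobability mixing measures are vaguely compact and a maximizer must have mass one. As $A''=1$ between the atoms, $A$ has finitely many zeros. So every solution is piecewise linear, with finitely many knots and bounded support.

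For the rest of this section, $\Phi$ and $\Psi$ are simple, with solutions $f$ and $g$. Let $B$ be the function (4.2) for the measure $d\Psi/g$. Set

$$
u=f-g,\qquad q=f+g,\qquad W=A-B,\qquad \varepsilon=\|\Phi-\Psi\|_1 .
$$

Let $\Lambda=\Phi\wedge\Psi$, and define

$$
d\tau=\frac{d(\Phi-\Lambda)}f+\frac{d(\Psi-\Lambda)}g,\qquad \tau(x)=\tau\big((0,x]\big).
$$

By (4.1) for $f$ and for $g$,

$$
\int q\,d\tau\le\varepsilon+2-\int\Big(\frac gf+\frac fg\Big)d\Lambda\le2\varepsilon. \tag{4.6}
$$

Also $dW'=d\Psi/g-d\Phi/f$, so that

$$
\big|\,dW'+(1-f/g)\,d\nu\,\big|\le d\tau\qquad\text{on }\{f\le g,\ g>0\}. \tag{4.7}
$$

The next two lemmas also hold with $f$ and $g$ interchanged. The first shows that a disturbance is not amplified as it passes from knot to knot.

**LEMMA 4.1.** *If $z$ is a knot of $f$ and $f(z)<g(z)$, then $W'(z)=-B'(z)\le\tau(z)$.*

PROOF. We may assume that $z>0$. Let $\alpha=A'+B'+\tau$. We claim that $\alpha(t)\ge\alpha(s)$ whenever $s<t\le z$, $s$ is a knot of $f$, $t$ is a knot of $g$, and $f/q$ is increasing on $[s,t]$.

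Let $a$ and $b$ be the masses of $d\Lambda/f$ and $d\Lambda/g$ on $(s,t]$. Then
$$\alpha(t)-\alpha(s)=2(t-s)-a-b.$$
We may assume that the masses are positive. Let $\bar x$ and $\bar y$ be the corresponding barycenters. By (4.5), $A(s+a)\ge0$ implies $a(s+a-\bar x)\le a^2/2$, that is, $\bar x\ge s+a/2$. Likewise, $B(t-b)\ge0$ implies $\bar y\le t-b/2$. The second measure has the increasing density $f/g$ with respect to the first, so $\bar x\le\bar y$. Thus $a+b\le2(t-s)$, which proves the claim.

Now $(f/q)'=(f'g-fg')/q^2$. The numerator is a step function that jumps up only at knots of $f$, and down only at knots of $g$. We can therefore split $[0,z]$ into finitely many pieces on which $f/q$ is alternately increasing and decreasing, so that increasing pieces start at knots of $f$ and decreasing pieces start at knots of $g$. Let $[s,z]$ be the last piece. Since $\alpha(0)=0$, the claim and its counterpart with $f$ and $g$ interchanged give $\alpha(s)\ge0$.

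If the last piece is decreasing, one more application gives $\alpha(z)\ge0$, as required. If it is increasing, then $W'(s)\le\tau(s)$ and $f<g$ on $[s,z]$. By (4.7), $dW'\le d\tau$ there, so again $W'(z)\le\tau(z)$. □

Define the weight

$$
m(x)=q(x)+x|q'(x)|=\int_{(x,\infty)}t\,dq'(t).
$$

**LEMMA 4.2.** *Let $t$ be a knot of $g$, let $0\le x<t$, and suppose that $u'>0$ on $[x,t)$. Put $M=q(x)$ if $x$ is a knot of $f$, and $M=m(x)$ otherwise. Then*

$$
-\int_x^tu\le11\,\Gamma,\qquad\text{where}\quad\Gamma=M\tau(x)+\int_{(x,t]}q\,d\tau .
$$

PROOF. We may assume that $u(x)<0$. Let $s$ be the last knot of $f$ in $[0,x]$, and $z$ the last knot of either density in $[0,x]$. Linear extrapolation from $x$ gives $f(s)\le M$ and $q(z)\le M$. Since $u'$ has no upward jump in $(s,x]$, the function $u$ is strictly increasing on $[s,t]$. By Lemma 4.1 and (4.7), $W'\le\tau$ on $[s,x]$.

Integration by parts, with $A\,df'=0$, gives

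$$
E(y):=\int_0^yf-\Phi\big((0,y]\big)=f(y)A'(y)+|f'(y)|A(y).
$$

Define $\tilde E$ in the same way from $g$, $\Psi$ and $B$. Since $\tilde E(t)=0$,

$$
-\int_x^tu\le-\int_z^tu=(E-\tilde E)(z)+(\Psi-\Phi)\big((z,t]\big)-E(t). \tag{4.8}
$$

If $z=s$, the first term on the right is $-\tilde E(s)\le g(s)\tau(s)$. If $z>s$, then $z$ is a knot of $g$. In that case $A'(z)=W'(z)\le\tau(z)$, and $A(z)=W(z)\le(z-s)\tau(z)$ because $W(s)\le0$. The first term is then $E(z)\le f(s)\tau(z)$. In both cases it is at most $M\tau(z)$.

The second term in (4.8) is at most $\int_{(z,t]}q\,d\tau$, so the first two terms add up to at most $\Gamma$. It remains to prove that

$$
-f(t)A'(t)\le10\,\Gamma. \tag{4.9}
$$

This is trivial if $f(t)=0$. If $u(t)>0$, Lemma 4.1 gives $-f(t)A'(t)\le f(t)\tau(t)\le\Gamma$. So suppose that $0<f(t)\le g(t)$.

Let $r\ge s$ be the last knot of $f$ in $[0,t)$. Put $J=(r,t]$, $\ell=t-r$, and

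$$
\rho=W'(r)+\frac1\ell\int_J(t-y)\,d\tau(y),\qquad k=\frac{|u|}{f(r)+|u|}.
$$

On $J$, the function $k$ is decreasing, and

$$
k\le1-f/g,\qquad f(t)(1-f/g)\le\frac{f|u|}{f+|u|}\le f(r)k. \tag{4.10}
$$

Since $u(r)<0$ and $f$ is linear on $J$, Lemma 4.1 yields

$$
f(r)\rho\le f(r)\tau(r)+\int_Jf\,d\tau=\int_{(0,t]}f(y\vee r)\,d\tau(y)\le\Gamma. \tag{4.11}
$$

We have $W(r)\le0$ and $W(t)=A(t)$. Taylor's formula for $W$, with (4.7) and (4.10), therefore gives

$$
A(t)+\int_J(t-y)k\,d\nu\le\ell\rho. \tag{4.12}
$$

In particular $\rho\ge0$, whence $-W'(r)\le\tau(J)$. By (4.4) and (4.5), $-A'(t)\le\ell$, and so $\nu(J)=\ell-A'(t)\le2\ell$.

If $\ell\le4\rho$, then (4.9) follows from (4.11). If $\ell>4\rho$, then
$$\int_J(t-y)\,d\nu=\ell^2/2-A(t)\ge\ell^2/4.$$
Chebyshev's inequality for the decreasing functions $k$ and $t-y$, combined with (4.12), now gives $\int_Jk\,d\nu\le8\rho$. Since $A'(t)=W'(t)$, we conclude from (4.7), (4.10) and (4.11) that

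$$
-f(t)A'(t)\le2f(t)\tau(J)+f(r)\int_Jk\,d\nu\le10\,\Gamma.\qquad\square
$$

**PROOF OF THEOREM 3.1 FOR SIMPLE DISTRIBUTIONS.** Fix $x>0$ and write

$$
u(x)^2=-2\int_x^\infty uu'
=2\int_0^\infty\Big\{-\int_{\{y\ge x:\,u'(y)>\lambda\}}u+\int_{\{y\ge x:\,u'(y)<-\lambda\}}u\Big\}\,d\lambda .
$$

Each component $[a,b)$ of the first set ends at a knot of $g$, and starts either at $x$ or at a knot of $f$. The same holds for the second set with $f$ and $g$ interchanged. We apply Lemma 4.2 to every component and integrate over $\lambda$, using three facts:

- A component starts at $x$ only if $\lambda<|q'(x)|$.
- A component starts at a given $a>x$ only for a set of $\lambda$ of measure at most $q'(a)-q'(a-)$.
- A point $y$ belongs to some $(a,b]$ only if $\lambda<|q'(y-)|$.

With $Q(x)=\int_{(x,\infty)}q(y)|q'(y-)|\,d\tau(y)$, we obtain

$$
u(x)^2\le22\Big\{m(x)|q'(x)|\tau(x)+\int_{(x,\infty)}q\tau\,dq'+Q(x)\Big\}.
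$$

By Fubini's theorem, the middle term is at most $q(x)|q'(x)|\tau(x)+Q(x)$. Hence $u^2\le44(m|q'|\tau+Q)$.

Now $\int|q'|\tau\,dx=\int q\,d\tau$. Since $m(x)\ge y|q'(y-)|$ for $x<y$, also $\int_{\{q>0\}}Q/m\le\int q\,d\tau$. By (4.6),

$$
\int_{\{q>0\}}\frac{u^2}m\le176\,\varepsilon .
$$

Finally $\int m=4$, so the Cauchy–Schwarz inequality gives $\|u\|_1^2\le704\,\varepsilon\le27^2\varepsilon$. □

## 5. The Hellinger bound for simple distributions

Here we construct a function that measures the amplitude of a sawtooth, and that can change only at a cost in likelihood. As before, $u=f-g$ and $q=f+g$. We write $\xi=u/q$.

**LEMMA 5.1.** *Let $f$ be a solution for a simple $\Phi$, and let $g\in\mathscr C$ have finitely many knots. Then, for an absolute constant $C_1$,*

$$
\int\frac{|u|^3}{q^2}\le C_1\Delta,\qquad\text{where}\quad\Delta=\int\frac{u^2}q\,d\nu+\int A\,dq'. \tag{5.1}
$$

PROOF. Replace $f(x)$ and $g(x)$ by smoothly weighted averages over $[x,x+\delta]$. Spread each atom of $\nu$ smoothly over the interval of length $\delta$ to its right, which can only increase $A$. Both sides of (5.1) converge to their original values as $\delta\to0$.

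We may thus assume that all functions are smooth. We use only that $f$ and $g$ are nonnegative, convex and of bounded support, that $A\ge0$ with $A'(0)=0$, and that $d\nu=w\,dx$ with $w=1-A''\ge0$. In particular,
$$|u|\le q,\qquad |u'|\le|q'|,\qquad |u''|\le q''.$$

Let $R=\sqrt{2A}$. By (4.4), $|A'|\le R$, and $R$ has Lipschitz constant one. Define $v=u-u'A'$, and define the amplitude $Y\ge0$ by

$$
Y^2=v^2+u'^2(R^2-A'^2)=u^2-2uu'A'+2u'^2A .
$$

Differentiation gives

$$
v'=u'w-A'u'',\qquad (Y^2)'=2uu'w+2\big\{u'(R^2-A'^2)-A'v\big\}u''.
$$

By the Cauchy–Schwarz inequality, the expression in braces is at most $RY$ in absolute value. Hence

$$
|(Y^2)'|\le2|uu'|w+2RYq''. \tag{5.2}
$$

We first show that

$$
\int\frac{Y^3}{(q+Y)^2}\le2048\,\Delta. \tag{5.3}
$$

Let $a=2^j$, $j\in\mathbb Z$, be such that $\{Y\ge a\}$ is not empty. Let $x_1$ be the last point of this set, and $x_2$ the first later point with $Y=a/2$. The intervals $J=(x_1,x_2)$ belonging to different $j$ are disjoint. Let $\Delta_a$ be the contribution of $J$ to $\Delta$, and put $L=|q'(x_1)|>0$. We claim that

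$$
a^3\le256\,\big(q(x_1)+a\big)L\Delta_a. \tag{5.4}
$$

This is clear if $L\Delta_a\ge a^2/32$. Otherwise $\int_JRq''\le(2L\Delta_a)^{1/2}\le a/4$. Since $|v|\le a$ on $J$,

$$
\int_Ju'^2w=\big[u'v\big]_{x_1}^{x_2}-\int_Jvu''+\int_Ju'A'u''\le4La .
$$

Integrating (5.2) over $J$ then gives

$$
\tfrac34a^2\le2\big(q(x_1)\Delta_a\big)^{1/2}(4La)^{1/2}+\tfrac12a^2,
$$

and (5.4) follows. As $|q'|\ge L$ on $(0,x_1)$,

$$
\int_{\{a\le Y<2a\}}\frac{Y^3}{(q+Y)^2}\le\int_0^{x_1}\frac{8a^3}{(q+a)^2}\le\frac{8a^3}{L\,(q(x_1)+a)}\le2048\,\Delta_a .
$$

Summing over $j$ proves (5.3).

Next we pass from $Y$ to $u$. Let $G=|u|^3/q^2$, so that $G'=3\xi|\xi|u'+2|\xi|^3|q'|$. Since $u'A'=u-v$,

$$
-G'A'\le-3G+3\xi^2Y+2|\xi|^3|q'|R\le3\xi^2Y+2\big(|q'|R-\tfrac32q\big)_+ .
$$

Using $1=w+A''$ and integrating by parts, we get

$$
\int G\le\Delta+3\int\xi^2Y+2\int\big(|q'|R-\tfrac32q\big)_+ . \tag{5.5}
$$

For the last term, expand the nonnegative number $q(x+\frac23R(x))$ about $x$, and use $R(x)\le R(y)+y-x$ for $y>x$. This yields

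$$
|q'(x)|R(x)-\tfrac32q(x)\le\tfrac12\int_x^\infty\big(2R(y)-(y-x)\big)_+\,q''(y)\,dy .
$$

The integral of the right-hand side over $x$ is at most $\int R^2q''\le2\Delta$.

For the middle term, if $Y\le|u|/6$ then $3\xi^2Y\le G/2$. If not, then $|\xi|\le\min(1,6Y/q)\le7Y/(q+Y)$. Thus (5.5) implies

$$
\tfrac12\int G\le5\Delta+147\int\frac{Y^3}{(q+Y)^2},
$$

and (5.3) completes the proof. □

**PROOF OF THEOREM 3.2 FOR SIMPLE DISTRIBUTIONS.** By (4.3), $\int A\,dq'=\int u\,d\nu$. Since $2\xi=u/f+u^2/(fq)$, it follows that
$$\Delta=2\int\xi\,d\Phi,\qquad \int\xi^2\,d\Phi\le\Delta.$$

For (a), let $\tilde\Delta$ be the corresponding quantity for $g$ and $\Psi$. Then

$$
\Delta+\tilde\Delta=2\int\xi\,d(\Phi-\Psi)\le2H(\Phi,\Psi)^{1/2}\Big(2\int\xi^2\,d(\Phi+\Psi)\Big)^{1/2},
$$

and therefore

$$
\Delta+\tilde\Delta\le8H(\Phi,\Psi). \tag{5.6}
$$

Lemma 5.1 gives (a). Note that the proof of (5.6) applies to arbitrary distributions.

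For (b), use $y-1-\log y\ge(y-1)^2/(2+2y)$ with $y=g/f$ to get $\int\log(f/g)\,d\Phi\ge\Delta/2$. This proves (b) if $g$ has finitely many knots. For general $g$, discretize its mixing distribution and apply Fatou's lemma. □

## 6. The general continuity result

The passage to arbitrary distributions rests on the following lemma.

**LEMMA 6.1.** *Let $\Phi_n\to\Phi$ weakly, and let $f_n$ be a solution for $\Phi_n$. Then a subsequence of $\{f_n\}$ converges in $L^1$ to a solution for $\Phi$.*

PROOF. The $f_n$ are convex and $0\le f_n(x)\le1/x$. Hence a subsequence converges locally uniformly to a convex $f\ge0$ with $\int f\le1$. Let $\delta>0$, and let $\chi$ be continuous with compact support in $(0,\infty)$ and $0\le\chi\le1$. Then for every $t$,

$$
\int\frac{\chi K_t}{f+\delta}\,d\Phi=\lim_n\int\frac{\chi K_t}{f_n+\delta}\,d\Phi_n\le1 .
$$

Letting $\chi\uparrow1$ and $\delta\downarrow0$ shows that $f>0$ $\Phi$-a.e. and that (4.1) holds. The choice $g=f/\int f$ gives $\int f=1$. Scheffé's lemma gives convergence in $L^1$. □

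In particular, every distribution has a solution.

**PROOF OF THEOREMS 3.1 AND 3.2(a).** Let $f$ and $g$ be any solutions for $\Phi$ and $\Psi$. For $0<\delta<1$, put

$$
d\Phi_\delta=(1-\delta)\,d\Phi+\delta f\,dx,\qquad d\Psi_\delta=(1-\delta)\,d\Psi+\delta g\,dx.
$$

By (4.1), $f$ is a solution for $\Phi_\delta$. It is the only one. Indeed, any solution $f_1$ satisfies $\int(f_1/f+f/f_1)\,d\Phi_\delta\le2$, so $f_1=f$ a.e. on $\{f>0\}$, and both are pdfs. Likewise, $g$ is the only solution for $\Psi_\delta$.

Round $\Phi_\delta$ and $\Psi_\delta$ to a common finite grid. This increases neither their $L^1$ distance nor their Hellinger distance. As the grid is refined and extended, Lemma 6.1 shows that the corresponding solutions tend to $f$ and $g$ in $L^1$. By Sections 4 and 5, both inequalities hold for $f$ and $g$, with $\Phi_\delta$ and $\Psi_\delta$ on the right.

Both distances are jointly convex and bounded by 2, so we may let $\delta\to0$. The case $\Phi=\Psi$ shows that the solution is unique. □

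## 7. Estimating a convex density

We now compare $f=\operatorname{cvx}(\varphi)$ with $f_o\in\mathscr C$. Write $v=f_o-f$ and $e=f_o-\varphi$.

The function $A'$ is locally absolutely continuous and vanishes on $\{A=0\}$, so $\varphi=f$ a.e. on that set. On an unbounded component of $\{x>0:A(x)>0\}$, both $f$ and $\varphi$ vanish a.e. Thus $v=e$ a.e. outside the bounded components.

On a bounded component $I=(s,t)$, the density $f$ is linear and positive, and $v$ is convex. By (4.5),

$$
\int_Ih\,\frac\varphi f\le\int_Ih\qquad\text{for }h(x)=(c-x)_+\text{ or }(x-c)_+,\quad c\in[s,t]. \tag{7.1}
$$

Equality holds for linear $h$. Taking $h=f$ gives $\int_Iv=\int_Ie$.

**PROOF OF THEOREM 3.3.** (a) Up to endpoints, the part of $I$ where $v>0$ consists of an initial interval on which $v$ decreases and a final interval on which $v$ increases. Either may be empty.

On the initial interval $(s,c)$, let $k=(c-x)/f$. This function is nonnegative, decreasing and concave. By Chebyshev's inequality and (7.1),

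$$
\tfrac12k(s)\int_s^cv\le\int_s^ckv\le\int_s^cke\le k(s)\int_s^c|e| .
$$

So $\int_s^cv\le2\int_s^c|e|$.

On the final interval $J=(c,t)$, of length $\ell$, put

$$
\beta=\sqrt\varepsilon,\qquad\gamma=\max\{\beta,f(t)/f(c)\},\qquad k(x)=\frac{x-c}{\max\{f(x),\beta f(c)\}} .
$$

The subset of $J$ where $f<\beta f(c)$ has length at most $\beta\ell$, and is empty unless $\gamma=\beta$. Hence (7.1) gives

$$
\int_Jkv\le\int_Jke+\int_J(x-c-kf)\le\frac\ell{\gamma f(c)}\int_J|e|+\beta\ell^2\,\mathbb 1(\gamma=\beta).
$$

Both $k$ and $v$ are increasing. The average of $k$ over $J$ is at least

$$
\frac\ell{f(c)}\int_0^1\frac{y\,dy}{\gamma+1-y}\ge\frac\ell{2f(c)}\log(1+1/\gamma).
$$

Now $\ell f(c)\le2\int_Jf$, and $\gamma\log(1+1/\gamma)$ is increasing in $\gamma$. Chebyshev's inequality therefore gives

$$
\int_Jv_+\le\frac2{\log(1+1/\beta)}\Big\{\frac1\beta\int_J|e|+2\beta\int_Jf\Big\}.
$$

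Since $\beta\log(1+1/\beta)\le1$, the same bound holds on the initial intervals and outside the bounded components. Adding up,

$$
\|v\|_1=2\int v_+\le\frac{12\sqrt\varepsilon}{\log(1+\varepsilon^{-1/2})}\le\frac{24\sqrt\varepsilon}{\log(1/\varepsilon)} .
$$

(b) Apply (5.6) with $d\Psi=f_o\,dx$ and $g=f_o$. In this case $\tilde\Delta=\int u^2/q\ge H(f,f_o)$.

(c) Let $\eta=\|e\|_\infty<\infty$. If $v>\eta$ somewhere in $I$, then by convexity $v>\eta$ on an initial or a final interval. There $\varphi>f$ a.e., contradicting (7.1). So $\eta-v$ is nonnegative and concave on $I$, with average at most $2\eta$. It is therefore bounded by $4\eta$, and $-3\eta\le v\le\eta$. □

## 8. The lower bounds

The first three examples use the converse stated after (4.3): we choose $\nu$, and read off the distribution from it. We shall need the elementary formula

$$
\|K_1-K_\theta\|_1=\frac{2(\theta-1)}{\theta+1},\qquad\theta\ge1. \tag{8.1}
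$$

**EXAMPLE 8.1 (Two atoms).** For $1\le\theta\le2$, let $\nu$ have mass $\theta(2-\theta)\le1$ at $1/2$ and mass $\theta(\theta-1)$ at $1$. Then $A(t)\ge(1-t)^2/2$ on $[1/2,1]$, and $A(t)=(t-\theta)^2/2$ for $t\ge1$. Hence $d\Psi_\theta=K_\theta\,d\nu$ has solution $K_\theta$.

The distribution $\Psi_\theta$ has mass $\kappa=2(\theta-1)^2/\theta$ at $1$, and the rest at $1/2$. Every $\kappa\in[0,1]$ occurs, and

$$
\|\Psi_1-\Psi_\theta\|_1=2\kappa,\qquad\|K_1-K_\theta\|_1\ge\tfrac23\sqrt\kappa .
$$

The choice $\kappa=j/n$, together with Theorem 3.1, proves Corollary 3.1.

**EXAMPLE 8.2 (A sawtooth).** Let $\nu$ have unit masses at $\frac12,\frac32,\dots,N-\frac12$. Then $2A(t)$ is the squared distance from $t$ to $\{0,\dots,N\}$. Let $f_+$ and $f_-$ be the pdfs that are linear between integers, vanish beyond $N$, and satisfy

$$
f_\pm(N-i)=c_\pm\,i^2\Big(1\pm\frac{(-1)^i}{4N^2}\Big),\qquad i=0,\dots,N.
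$$

For $1\le i<N$, their second differences are at least $c_\pm\{2-(4i^2+2)/(4N^2)\}>0$. So they are convex, and they are the solutions for $d\Phi_\pm=f_\pm\,d\nu$.

The mass of $\Phi_\pm$ at $N-i+\frac12$ is

$$
\frac{c_\pm}2\Big\{i^2+(i-1)^2\pm\frac{(-1)^i(2i-1)}{4N^2}\Big\}.
$$

Summing over $i$ shows that $c_\pm\asymp N^{-3}$ and $c_+/c_-=1+O(N^{-4})$. The two masses are thus of order $i^2N^{-3}$, and their ratio is $1+O(i^{-1}N^{-2})$. Consequently,

$$
H(\Phi_+,\Phi_-)\le P(\Phi_+,\Phi_-)=O(N^{-6}).
$$

On the other hand, $|f_+-f_-|(N-i)\asymp i^2N^{-5}$ for large $N$. Hence $\|f_+-f_-\|_1\asymp N^{-2}$, and

$$
H(f_+,f_-)\ge\tfrac14\|f_+-f_-\|_1^2\asymp N^{-4}.
$$

**EXAMPLE 8.3 (A truncated triangle).** For small $\delta>0$, put

$$
\eta=\frac{\delta(1-\delta)}{\log(1/\delta)-2(1-\delta)},\qquad f_o=K_{1+\eta}.
$$

Let $\varphi$ be $f_o$ conditioned on $(0,1-\delta)$, and let $d\nu=(\varphi/K_1)\,dx$. The choice of $\eta$ makes $\int_\delta^1(1+\eta/y)(1-2y)\,dy=0$. Together with $\int K_1\,d\nu=1$, this shows that $\nu$ has mass $1$ and mean $1/2$. Thus $A$ and $A'$ vanish at $0$ and $1$, and $A(t)=(t-1)^2/2$ for $t\ge1$.

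The density of $\nu$ increases on $(0,1-\delta)$ and vanishes afterwards. So $A$ is convex, concave and convex on three consecutive subintervals of $[0,1]$. It is nonnegative on the outer two, and hence on the middle one. Therefore $\operatorname{cvx}(\varphi)=K_1$. As $\delta\to0$,

$$
\|\varphi-f_o\|_p=O(\delta^{1+1/p}),\qquad
\|\operatorname{cvx}(\varphi)-f_o\|_p\asymp\frac\delta{\log(1/\delta)},\qquad1\le p<\infty .
$$

**EXAMPLE 8.4 (Growth of the support).** Let $\varphi=K_1\{1+\mathbb 1(x>1-\delta)\}/(1+\delta^2)$. Then $D(\varphi,K_1)\le P(\varphi,K_1)\le\delta^2$. By Theorem 3.1, $f=\operatorname{cvx}(\varphi)$ tends to $K_1$ in $L^1$ as $\delta\to0$. Since $f$ is decreasing, $f(1/2)\le3/2$ for small $\delta$.

Suppose that $f(1)=0$. Since $f>0$ on $(0,1)$, the point $1$ is a knot. By convexity $f\le\frac32K_1$ on $[1/2,1]$, so $A''=1-\varphi/f<0$ on $(1-\delta,1)$. This is incompatible with $A\ge0$ and $A(1)=A'(1)=0$. Hence $f(1)>0$, and $D(f,K_1)=P(f,K_1)=\infty$.

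**EXAMPLE 8.5 (The supremum norm).** Let $\varphi=2K_1\mathbb 1(\frac14<x<\frac34)$. The argument of Example 8.3 gives $\operatorname{cvx}(\varphi)=K_1$. Let $\psi=(1-\delta)\varphi+\delta\,\mathbb 1(x<1)$ and $g=\operatorname{cvx}(\psi)$. Then $\|\varphi-\psi\|_\infty\le2\delta$.

Suppose that $\|g-K_1\|_\infty\le c\delta$ for a fixed $c$ and arbitrarily small $\delta$. Comparing second differences at $1$, with step $3c\delta$, shows that $g$ has a knot $t$ with $|t-1|\le3c\delta$. Since $B'(t)=0$,

$$
t=\int_0^t\frac\psi g\ge\int_0^{1-3c\delta}\frac\psi{K_1+c\delta}=1+\tfrac12\delta\log(1/\delta)+O(\delta).
$$

This is a contradiction. So $\|g-K_1\|_\infty/\|\varphi-\psi\|_\infty$ is unbounded.

**PROOF OF THEOREM 3.4.** The upper bounds follow from Theorems 3.1–3.3 and (3.2).

In Examples 8.1 and 8.2, convolve both distributions with the same smooth kernel of small support. Their $L^1$ and Hellinger distances do not increase. By Lemma 6.1 and uniqueness, the solutions converge as the bandwidth tends to zero. Taking $\kappa=\varepsilon/2$ and $N\asymp\varepsilon^{-1/6}$ gives the lower bounds of order $\varepsilon^{1/2}$ and $\varepsilon^{2/3}$.

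Example 8.3, with $p=1$ and $\delta\asymp\sqrt\varepsilon$, gives the order $\varepsilon^{1/2}/\log(1/\varepsilon)$. The two entries $\varepsilon$ are attained by pairs of triangular densities, which are their own solutions. Example 8.4 settles $D$ and $P$.

Finally, the map $\operatorname{cvx}$ commutes with changes of scale. For $p>1$, a change of scale multiplies all $L^p$ distances by a common factor, which may be any positive number. The unbounded ratios in Examples 8.3 and 8.5 therefore give $\omega_o=\infty$ for $1<p<\infty$, and $\omega=\infty$ for $p=\infty$. □
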